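# A Polynomial-Time Form of Policy Iteration for Finite Stochastic Shortest Path Problems Under Weak Conditions

Claude

*Autonomous unpublished manuscript*

### Abstract

We study stochastic shortest path problems with $n$ states and costs of either sign, under the weak conditions of Bertsekas and Yu: a compactness and continuity condition, a real-valued optimal cost function, and at least one proper policy. The known polynomial bounds for policy iteration on general problems require a polynomially bounded effective horizon, and its standard forms can take exponentially many iterations. We show that two changes make the dependence on the horizon logarithmic. In policy evaluation, the cost perturbation at each state includes a term inversely proportional to the expected number of visits to that state. In policy improvement, better controls are mixed into the current policy, so the iterates are randomized policies.

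The error, measured from the optimal cost over proper policies, then falls at a geometric rate that depends only on $n$, until it is within a factor of two of the best error attainable in a prescribed expected time. For finite control sets with $m$ state-control pairs, a restarted version finds a deterministic policy that is optimal among proper policies in $O\big(mn^3\log(2n\hat\tau)\big)$ iterations, where $\hat\tau$ is the mean termination time of one such policy. For rational data it runs in polynomial time. Discounted problems, with the discount factor as part of the input, are a special case.

## 1. INTRODUCTION

In a stochastic shortest path (SSP) problem, a controller moves a system among the states $1,\ldots,n$ until it is absorbed at a cost-free termination state $t$. Applying a control $u\in U(x)$ at state $x$ costs $g(x,u)\in\Re$ and leads to state $y$ with probability $p_{xy}(u)$. A stationary policy is *proper* if it reaches $t$ with probability one from every state. A Markov decision process (MDP) with discount factor $\alpha$ is the special case in which every transition leads to $t$ with probability $1-\alpha$.

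Bertsekas and Yu [BeY16] analyzed SSP problems under conditions that allow cycles of zero cost. They showed that $\hat J$, the optimal cost over proper policies, solves Bellman's equation. They also showed that policy iteration (PI) converges to $\hat J$ if a vanishing constant is added to the costs during policy evaluation, and they left open the complexity of this method. Behind their question lies an older one (see [LDK95]): can a general MDP be solved in polynomial time by evaluating and improving policies? To our knowledge, all polynomial algorithms so far work through general-purpose linear programming methods.

In this paper we give an affirmative answer, for a form of PI that uses randomized policies and a state-dependent perturbation. Under the conditions of [BeY16], we prove the following.

(a) For compact control sets, a proper policy with cost within $\epsilon$ of $\hat J$ is found in a number of iterations of order $n^3$ times a logarithm. The accuracy, the initial Bellman residual, and the termination times of the initial policy and of one nearly optimal policy appear only inside the logarithm. The size of the control sets does not appear (Props. 2.2 and 2.3).

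(b) For finite control sets with $m$ state-control pairs, a deterministic proper policy with cost exactly $\hat J$ is found in $O\big(mn^3\log(2n\hat\tau)\big)$ iterations. Here $\hat\tau$ is the mean termination time of one such policy, and it need not be known. Other policies may be arbitrarily slow or improper (Prop. 3.1).

(c) For finite control sets and rational data, the method of (b) runs in time polynomial in the length of the input (Prop. 3.2).

The rest of this section fixes notation and reviews earlier work. Section 2 presents the algorithm and its convergence rate, and Section 3 treats finite control sets.

### 1.1. Notation and Terminology

Vectors are columns indexed by $1,\ldots,n$, a prime denotes transposition, and inequalities are componentwise. We write $e$ for the vector of ones, $e_x$ for the $x$th coordinate vector, and $p_x(u)$ for the vector with components $p_{xy}(u)$, $y=1,\ldots,n$. For $J\in\Re^n$, let

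$$H(x,u,J)=g(x,u)+p_x(u)'J,\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$

By a *policy* $\nu$ we mean a stationary rule that assigns to each $x$ a probability distribution $\nu(x)$ on $U(x)$ with finite support. The letter $\mu$ is reserved for deterministic policies. Let $g_\nu$ be the expected one-stage cost vector of $\nu$, and let $P_\nu$ be its $n\times n$ substochastic transition matrix. For a proper policy $\nu$, define

$$G_\nu=(I-P_\nu)^{-1},\qquad J_\nu=G_\nu g_\nu,\qquad v_\nu'=e'G_\nu,\qquad \tau_\nu=\frac1n\,v_\nu'e.$$

Thus $G_\nu(x,z)$ is the expected number of visits to $z$ starting from $x$. The number $v_\nu(z)\ge1$ is the expected number of visits to $z$ when one trajectory is started from each state. The number $\tau_\nu\ge1$ is the *mean termination time*, starting from a uniformly distributed state.

Let $\hat J(x)$ be the infimum of $J_\mu(x)$ over proper deterministic $\mu$. Let $J^*(x)$ be the infimum, over nonrandomized Markov policies, of the upper limit of the expected $N$-stage cost. Our assumptions are those of [BeY16].

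**Weak Conditions:**

(a) Each $U(x)$ is a compact metric space on which the functions $p_{xy}(\cdot)$ are continuous and $g(x,\cdot)$ is lower semicontinuous.

(b) Some deterministic policy is proper.

(c) $J^*$ is real-valued.

We use three consequences of these conditions, from Props. 2.1 and 2.2 of [BeY16]:

1. $\hat J$ is real-valued and $\hat J=T\hat J$.
2. For each $\epsilon>0$, some proper $\mu$ satisfies $J_\mu\le\hat J+\epsilon e$.
3. If the sets $U(x)$ are finite, some proper $\mu$ satisfies $J_\mu=\hat J$.

For discounted problems, and more generally under the conditions of [BeT91], we have $\hat J=J^*$.

Define the *reduced costs* $c(x,u)=H(x,u,\hat J)-\hat J(x)$, which are nonnegative. Let $c_\nu$ be the vector of their expected values under $\nu$. For proper $\nu$ we have $J_\nu-\hat J=G_\nu c_\nu\ge0$. The *error* and the *residual* of $\nu$ are

$$E(\nu)=e'(J_\nu-\hat J)=v_\nu'c_\nu,\qquad r(\nu)=\|J_\nu-TJ_\nu\|_\infty. \tag{1.1}$$

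We will need one comparison principle. For $V\in\Re^n$, $\sigma\ge0$, and any proper $\mu$,

$$V\le TV+\sigma e\qquad\Rightarrow\qquad e'V\le e'J_\mu+n\sigma\tau_\mu. \tag{1.2}$$

Indeed, the hypothesis gives $(I-P_\mu)V\le g_\mu+\sigma e$, and we multiply by $v_\mu'$.

Apply Eq. (1.2) with $V=J_\nu$ and $\sigma=r(\nu)$, and note also that $\hat J\le TJ_\nu\le J_\nu$. We obtain

$$r(\nu)\le E(\nu)\le E(\mu)+n\tau_\mu\,r(\nu). \tag{1.3}$$

Since $E(\mu)$ can be arbitrarily small, $J_\nu=\hat J$ if and only if $r(\nu)=0$.

### 1.2. Background and Motivation

Ye [Ye11] proved that PI is strongly polynomial for a fixed discount factor. After the improvements of [HMZ13], [AkG13], and [Sch16], the bound for the standard form of PI is

$$O\left(\frac{m}{1-\alpha}\log\frac1{1-\alpha}\right)$$

iterations. The horizon $1/(1-\alpha)$ can be exponential in the length of the input. There are extensions to undiscounted problems, in terms of spectral radii or return times that are bounded over all policies [AkG13]. For deterministic MDP, the simplex form of PI has a bound independent of $\alpha$ [PoY15].

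In general, however, the usual forms of PI are not polynomial. This is known for several rules that switch one state at a time [MeC94], [DiM23]. It is also known for the standard rule [Fea10], [HDJ12], even on deterministic problems [ZhY26].

A constant perturbation does not avoid these lower bounds. In a discounted problem, adding $\delta$ to all costs adds $\delta/(1-\alpha)$ to each component of $J_\mu$, which leaves policy improvement unchanged. The method of [BeY16] then coincides with standard PI. By [HDJ12], it takes exponentially many iterations in the worst case, for every choice of the perturbation sequence. This is why we let the perturbation depend on the state.

Polynomial solvability itself is known through linear programming, also under the weak conditions [GuS20]. For discounted problems, Ye's interior point method [Ye05] has an iteration bound that is independent of the costs and logarithmic in $1/(1-\alpha)$. We do not improve on the running times of interior point methods. We show that a logarithmic bound can be achieved by policy evaluation and improvement, with no linear systems other than those in $I-P_\nu$ and its transpose, and with no bound on the termination times of all policies.

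Several of our ingredients have precedents. Mixing improved controls into a policy is the idea of conservative PI [KaL02], whose stepsizes and guarantees involve powers of $1-\alpha$. Bonuses inversely proportional to visit counts are used for exploration in reinforcement learning [KoN09]. Our analysis uses a potential function in the manner of [Kar84]. Its closest relative is the simplices method of Yamnitsky and Levin [YaL82], as explained in Section 2.3. The passage to exact solutions in Section 3 follows the variable elimination idea of [Tar86] and [Ye11].

## 2. POLICY ITERATION WITH STATE-DEPENDENT PERTURBATIONS

The algorithm has a parameter $\bar\tau\ge1$, which stands for the termination time of the policies with which we wish to compete. It starts from a proper policy $\nu^0$ with $\tau_{\nu^0}\le2\bar\tau$ and $r(\nu^0)>0$, and from the scalar

$$\delta_0=\bar\tau\,r(\nu^0).$$

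It generates pairs $(\nu^k,\delta_k)$ by the following iteration. We write $(\nu,\delta)$ for the current pair, drop the subscript $\nu$ from $P$, $G$, and $v$, and set $\sigma=\delta/\bar\tau$.

**Perturbed PI Algorithm:**

(1) *Evaluation.* Compute the solution $V$ of

$$V(x)=g_\nu(x)+\sigma-\frac{\delta}{v(x)}+(PV)(x),\qquad x=1,\ldots,n. \tag{2.1}$$

(2) *Halving.* If $V\le TV+\sigma e$, the next pair is $(\nu,\delta/2)$.

(3) *Improvement.* Otherwise, choose any nonempty set $B$ of states, and any controls $u_x\in U(x)$, such that

$$H(x,u_x,V)+\sigma<V(x),\qquad x\in B. \tag{2.2}$$

For each $x\in B$, compute the vector $q_x$ with components

$$q_x(z)=\frac1{v(z)}\Big(G(x,z)-\sum_{y=1}^np_{xy}(u_x)G(y,z)\Big). \tag{2.3}$$

Choose stepsizes $\theta_x\ge0$ such that

$$\frac1{24n}\le\sum_{x\in B}\theta_x\|q_x\|_1\le\frac1{8n}, \tag{2.4}$$

and let

$$w(z)=v(z)\Big(1-\sum_{x\in B}\theta_xq_x(z)\Big),\qquad z=1,\ldots,n. \tag{2.5}$$

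The next pair is $(\nu^+,\delta)$. At $x\in B$, the policy $\nu^+$ applies $u_x$ with probability $\theta_x/\big(\theta_x+w(x)\big)$, and otherwise follows $\nu(x)$. Outside $B$ it agrees with $\nu$.

The term $\sigma$ in Eq. (2.1) is the perturbation of [BeY16], and it discourages policies that terminate too slowly. The term $-\delta/v(x)$ favors states that are rarely visited.

The natural choice of $u_x$ is a minimizer of $H(x,\cdot,V)$. The set $B$ may contain all eligible states, as in standard PI, or just one, as in the simplex method. We will see that $\theta_x$ and $w(x)$ are the expected numbers of times that $\nu^+$ uses the new control and the old rule at $x$. Condition (2.4) therefore limits the relative change in the use of the old rule, and it does not involve the horizon.

### 2.1. The Effect of an Improvement Step

The analysis is based on the matrix

$$A_\nu=\operatorname{diag}(v_\nu)(I-P_\nu).$$

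Its off-diagonal entries are nonpositive and $e'A_\nu=e'$. We have

$$1\le\det A_\nu\le\prod_{z=1}^nv_\nu(z). \tag{2.6}$$

To see this, note that $\det(I-P_\nu)=\exp\big(-\sum_{j\ge1}\operatorname{tr}(P_\nu^j)/j\big)$ lies in $(0,1]$. This gives the upper bound and the positivity of $\det A_\nu$. By Gershgorin's theorem, applied to the columns, every eigenvalue of $A_\nu$ has real part at least 1. This gives the lower bound.

With $A=A_\nu$, Eq. (2.3) can be written as

$$q_x'A=\big(e_x-p_x(u_x)\big)'. \tag{2.7}$$

The next lemma is a maximum principle, and it is the main place where the MDP structure enters.

**Lemma 2.1:** Assume that the weak conditions hold, that $\nu$ is proper, and that $u_x$ satisfies Eq. (2.2). Then $q_x\ne0$, and

$$q_x(x)\ge0,\qquad q_x(z)\le q_x(x),\quad z=1,\ldots,n.$$

Consequently,

$$q_x(x)-\frac1{2n}\sum_{z\ne x}q_x(z)\ge\frac1{2n}\|q_x\|_1. \tag{2.8}$$

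**Proof:** If $q_x=0$, then $p_{xx}(u_x)=1$ by Eq. (2.7). In that case $g(x,u_x)=c(x,u_x)\ge0$, so $H(x,u_x,V)\ge V(x)$, contrary to Eq. (2.2).

For every $y$, the number $G(y,x)$ equals $G(x,x)$ times the probability of reaching $x$ from $y$. Hence $G(y,x)\le G(x,x)$, and Eq. (2.3) gives $q_x(x)\ge0$.

Suppose that $\bar q=\max_zq_x(z)$ exceeds $q_x(x)$. Then $\bar q>0$, and the maximum is attained at some $z\ne x$. Component $z$ of Eq. (2.7), together with $v'(I-P)=e'$, gives

$$\bar q\,v(z)\le\sum_{y=1}^nq_x(y)v(y)P(y,z)\le\bar q\,\big(v(z)-1\big),$$

which is a contradiction.

The two inequalities just proved imply that $q_x(z)\le2q_x(x)-|q_x(z)|$ for all $z$. Summing over $z\ne x$, we see that the left side of Eq. (2.8) is at least

$$\frac1n\,q_x(x)+\frac1{2n}\sum_{z\ne x}|q_x(z)|,$$

which is no less than the right side. **Q.E.D.**

Since $q_x\ne0$, stepsizes satisfying Eq. (2.4) exist. They give $w(z)\ge\frac78v(z)>0$. Every transition that has positive probability under $\nu$ therefore has positive probability under $\nu^+$. It follows that the algorithm is well-defined and that all its policies are proper.

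We measure progress by the potential function

$$\Phi(\nu,\delta)=\frac{E(\nu)}\delta+\frac{n\tau_\nu}{\bar\tau}-\Big(1+\frac1{2n}\Big)\ln\det A_\nu. \tag{2.9}$$

It is used only in the analysis.

**Proposition 2.1:** Assume that the weak conditions hold. Then every improvement step satisfies

$$\Phi(\nu^+,\delta)\le\Phi(\nu,\delta)-\frac1{64n^2}.$$

**Proof:** Let $\theta$ be the vector with components $\theta_x$ for $x\in B$ and 0 elsewhere. Let $\Theta=\sum_{x\in B}\theta_x\|q_x\|_1$, and define

$$M_x=e_xq_x'-\operatorname{diag}(q_x),\qquad M=\sum_{x\in B}\theta_xM_x.$$

By the definition of $\nu^+$ and Eqs. (2.5) and (2.7),

$$\operatorname{diag}(w+\theta)(I-P_{\nu^+})=\operatorname{diag}(w)(I-P)+\sum_{x\in B}\theta_xe_x\big(e_x-p_x(u_x)\big)'=(I+M)A.$$

Multiply on the left by $e'$. Since $e'M=0$ and $e'A=e'$, we get $(w+\theta)'(I-P_{\nu^+})=e'$. Hence

$$v_{\nu^+}=w+\theta,\qquad A_{\nu^+}=(I+M)A. \tag{2.10}$$

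We first bound the change in the first two terms of $\Phi$. Their sum is $\big(C(\nu)-e'\hat J\big)/\delta$, where $C(\nu)=v_\nu'(g_\nu+\sigma e)$. By Eq. (2.10),

$$C(\nu^+)=w'(g_\nu+\sigma e)+\sum_{x\in B}\theta_x\big(g(x,u_x)+\sigma\big).$$

Equation (2.1) says that $\operatorname{diag}(v)(g_\nu+\sigma e)=AV+\delta e$. Using Eqs. (2.5), (2.7), and (2.2) in turn, we obtain

$$\begin{aligned}
C(\nu^+)-C(\nu)&=\sum_{x\in B}\theta_x\Big(g(x,u_x)+\sigma-q_x'(AV+\delta e)\Big)\\
&=\sum_{x\in B}\theta_x\Big(H(x,u_x,V)+\sigma-V(x)-\delta\,q_x'e\Big)\\
&\le-\delta\sum_{x\in B}\theta_x\sum_{z=1}^nq_x(z).
\end{aligned} \tag{2.11}$$

We next bound the change in the determinant. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$\operatorname{tr}M_x=-\sum_{z\ne x}q_x(z),\qquad\|M_x\|_F^2=2\sum_{z\ne x}q_x(z)^2\le2\|q_x\|_1^2.$$

Thus $\|M\|_F\le\sqrt2\,\Theta<1/2$. Since $|\operatorname{tr}(M^j)|\le\|M\|_F^j$ for $j\ge2$,

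$$\begin{aligned}
\ln\det(I+M)&=\sum_{j\ge1}\frac{(-1)^{j+1}}j\operatorname{tr}(M^j)\ge\operatorname{tr}M-\|M\|_F^2\\
&\ge-\sum_{x\in B}\theta_x\sum_{z\ne x}q_x(z)-2\Theta^2.
\end{aligned} \tag{2.12}$$

Combining Eqs. (2.10)-(2.12), and then applying Eq. (2.8), we find

$$\begin{aligned}
\Phi(\nu^+,\delta)-\Phi(\nu,\delta)&\le-\sum_{x\in B}\theta_x\Big(q_x(x)-\frac1{2n}\sum_{z\ne x}q_x(z)\Big)+3\Theta^2\\
&\le-\frac\Theta{2n}+3\Theta^2.
\end{aligned}$$

The last expression is convex in $\Theta$, and equals $-1/(64n^2)$ at both ends of the interval (2.4). **Q.E.D.**

### 2.2. Rate of Convergence

The following is our main result. It compares the algorithm with an arbitrary proper policy $\mu$, so it applies also when no optimal proper policy exists.

**Proposition 2.2: (Convergence Rate of PI)** Assume that the weak conditions hold, and let $\mu$ be any proper policy with $\tau_\mu\le\bar\tau$. Then for all admissible choices of states, controls, and stepsizes in the algorithm:

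(a) If a halving step is taken at $(\nu,\delta)$, then

$$E(\nu)+\frac{n\delta\,\tau_\nu}{\bar\tau}\le E(\mu)+2n\delta. \tag{2.13}$$

(b) If $E(\nu^j)\ge2E(\mu)$ for $j=0,\ldots,k$, and $h$ of the first $k$ iterations are halving steps, then

$$k\le257\,n^3\,(1+h+\log_2\bar\tau). \tag{2.14}$$

(c) For every $k\ge0$,

$$\min_{0\le j\le k}E(\nu^j)\le\max\Big\{2E(\mu),\ \ 16\,n\,\bar\tau^2\,r(\nu^0)\,2^{-k/(257n^3)}\Big\}. \tag{2.15}$$

**Proof:** (a) Multiplying Eq. (2.1) by $v(x)$ and summing over $x$ gives

$$e'V=e'J_\nu+n\sigma\tau_\nu-n\delta.$$

At a halving step, Eq. (1.2) gives $e'V\le e'J_\mu+n\sigma\tau_\mu\le e'J_\mu+n\delta$. These two relations yield Eq. (2.13).

(b) By Eq. (1.3) and the hypothesis,

$$E(\nu^0)\le E(\mu)+n\delta_0\le\tfrac12E(\nu^0)+n\delta_0,$$

so $E(\nu^0)\le2n\delta_0$. Since $\tau_{\nu^0}\le2\bar\tau$ and $\det A_{\nu^0}\ge1$, the initial potential is at most $4n$.

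Similarly, by part (a) and the hypothesis, each of the $h$ halving steps is taken at a pair satisfying

$$E(\nu)\le4n\delta. \tag{2.16}$$

Such a step increases the potential by $E(\nu)/\delta$, which is at most $4n$.

By Eq. (2.6), the potential always satisfies

$$\Phi(\nu,\delta)\ge\sum_{z=1}^n\Big(\frac{v_\nu(z)}{\bar\tau}-\frac32\ln v_\nu(z)\Big)\ge-\frac32\,n\ln\bar\tau,$$

where we used $\frac32\ln a\le a$ with $a=v_\nu(z)/\bar\tau$. Applying Prop. 2.1 to the $k-h$ improvement steps, we obtain

$$\frac{k-h}{64n^2}\le4n+4nh+\frac32\,n\ln\bar\tau,$$

which implies Eq. (2.14).

(c) We may assume that the hypothesis of part (b) holds, since otherwise Eq. (2.15) is immediate. If $h\ge1$, the last halving step was taken with $\delta=2^{1-h}\delta_0$. By Eq. (2.16), the minimum in Eq. (2.15) is then at most $8n\delta_02^{-h}$. The same is true if $h=0$, because $E(\nu^0)\le2n\delta_0$. Finally, Eq. (2.14) gives

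$$2^{-h}\le2\bar\tau\,2^{-k/(257n^3)},$$

and we substitute $\delta_0=\bar\tau r(\nu^0)$. **Q.E.D.**

The best of the generated policies can be recognized without knowing $\hat J$, since it minimizes $e'J_\nu$.

In a discounted problem every policy has mean termination time $1/(1-\alpha)$. Taking this value for $\bar\tau$ and letting $E(\mu)$ tend to zero, we get

$$\min_{0\le j\le k}\|J_{\nu^j}-J^*\|_1\le\frac{16\,n\,r(\nu^0)}{(1-\alpha)^2}\;2^{-k/(257n^3)}.$$

The rate does not depend on $\alpha$, whereas the classical guarantee for value iteration and PI is $\alpha^k$.

In general a suitable $\bar\tau$ is not known, but it can be found by restarting. Let

$$\bar\tau_0=2\tau_{\nu^0},\qquad\bar\tau_{i+1}=\bar\tau_i^2.$$

For $i=0,1,\ldots$, run the algorithm from $\nu^0$ with parameter $\bar\tau_i$ for $\lceil771\,n^3\log_2\bar\tau_i\rceil$ iterations, and keep the best policy seen. We call this the *restarted algorithm*. Its performance is governed by

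$$\tau(\epsilon)=\inf\big\{\tau_\mu\mid\mu\text{ is proper},\ E(\mu)\le\epsilon\big\},$$

which is finite for every $\epsilon>0$.

**Proposition 2.3:** Assume that the weak conditions hold, and let $\nu^0$ be any proper policy with $r(\nu^0)>0$. For every $\epsilon>0$, the restarted algorithm finds a proper policy with error at most $\epsilon$ within

$$O\left(n^3\log\Big(2\tau_{\nu^0}+\tau(\epsilon/2)+\frac{n\,r(\nu^0)}\epsilon\Big)\right)$$

iterations. The implied constant is absolute.

**Proof:** At the end of run $i$, the second term of the maximum in Eq. (2.15) is at most $16\,n\,r(\nu^0)/\bar\tau_i$. Run $i$ therefore attains error at most $\epsilon$ whenever

$$\bar\tau_i>R,\qquad\text{where }R=\max\big\{\tau(\epsilon/2),\ 16\,n\,r(\nu^0)/\epsilon\big\}.$$

The first such $\bar\tau_i$ is at most $\max\{\bar\tau_0,R^2\}$. Since $\log\bar\tau_i$ doubles from one run to the next, the total number of iterations up to that run is $O(n^3\log\bar\tau_i)$. **Q.E.D.**

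Thus the convergence is geometric whenever $\tau(\epsilon)$ is bounded by a polynomial in $1/\epsilon$. This can happen even though value iteration converges sublinearly and no optimal policy exists.

**Example 2.1 (A Problem Without an Optimal Policy)**

Consider the two-state problem of Example 2.1 in [BeY16]. At state 1, a control $u\in[0,1]$ costs $u$ and moves the system to state 2 with probability $\sqrt u$. Otherwise the system stays at 1. State 2 leads to $t$ at cost $-1$.

Here $\hat J=(-1,-1)'$. The policy that uses $u>0$ has error $\sqrt u$ and mean termination time $1+1/(2\sqrt u)$. Hence $\tau(\epsilon)\le1+1/(2\epsilon)$ for $\epsilon\le1$, and Prop. 2.3 gives error $\epsilon$ in $O\big(\log(1/\epsilon)\big)$ iterations as $\epsilon\downarrow0$.

By comparison, $T$ maps $\hat J+de_1$ to $\hat J+(d-d^2/4)e_1$ for $0<d<2$. Started from such a vector, value iteration needs a number of iterations of order $1/\epsilon$.

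### 2.3. Discussion: Relation to Cutting Plane Methods

The algorithm has a geometric interpretation, which is not needed for the proofs. Let $W=G_\nu(g_\nu+\sigma e)$, and consider the simplex

$$\big\{J\in\Re^n\mid J\le g_\nu+\sigma e+P_\nu J,\ \ e'J\ge e'W-(n+1)\delta\big\}.$$

The map $J\mapsto A_\nu(W-J)$ carries it onto $\{\xi\ge0\mid e'\xi\le(n+1)\delta\}$, and carries $V$ to $\delta e$. Hence the perturbed evaluation $V$ is the barycenter of the simplex, and the volume of the simplex is proportional to $\delta^n/\det A_\nu$.

A violated Bellman inequality cuts off this barycenter. The method of [YaL82] responds to such a cut by tilting the facet opposite the vertex that lies deepest in the retained halfspace. For a general linear program, this could be any facet. Lemma 2.1 shows that for a cut arising at state $x$, it can always be taken to be the facet of the same state $x$. Combining the two inequalities then amounts to randomizing between controls at $x$, so the new simplex again corresponds to a policy.

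## 3. THE FINITE CONTROL SETS CASE

In this section the sets $U(x)$ are finite, and $m=\sum_{x=1}^n|U(x)|$. We define

$$\hat\tau=\min\{\tau_\mu\mid\mu\text{ is proper},\ J_\mu=\hat J\}.$$

### 3.1. Finding an Optimal Proper Policy

We group iterations into *rounds*. A round with parameter $\bar\tau\ge1$ starts from a deterministic proper policy $\mu$ with $r(\mu)>0$ and $\tau_\mu\le2\bar\tau$. It runs the algorithm of Section 2 from $\nu^0=\mu$ until the $\ell$th halving step, where

$$\ell=\lceil2\log_2(n\bar\tau)\rceil+4.$$

Let $(\nu,\delta)$ be the pair at which this step is taken, and let $\sigma=\delta/\bar\tau$. The round ends with one iteration of the method of [BeY16]. That is, it computes $W=G_\nu(g_\nu+\sigma e)$ and returns a deterministic policy $\mu^+$ such that $\mu^+(x)$ minimizes $H(x,\cdot,W)$ for every $x$.

**Lemma 3.1:** Assume that the weak conditions hold, that the control sets are finite, and that $\bar\tau\ge\hat\tau$. Then a round takes at most

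$$K(\bar\tau)=257\,n^3(1+\ell+\log_2\bar\tau)$$

iterations. Its output is proper and satisfies

$$\tau_{\mu^+}\le2\bar\tau,\qquad E(\mu^+)\le\frac{r(\mu)}{4n\bar\tau}. \tag{3.1}$$

**Proof:** We apply Prop. 2.2, comparing with a proper policy that has error 0 and mean termination time $\hat\tau$. The hypothesis of part (b) then always holds, so the $\ell$th halving step occurs within $K(\bar\tau)$ iterations. Part (a) gives

$$e'(W-\hat J)=E(\nu)+n\sigma\tau_\nu\le2n\delta. \tag{3.2}$$

By the choice of $\mu^+$,

$$g_{\mu^+}+\sigma e+P_{\mu^+}W\le g_\nu+\sigma e+P_\nu W=W.$$

In terms of the nonnegative vector $Z=W-\hat J$, this reads $c_{\mu^+}+\sigma e+P_{\mu^+}Z\le Z$. Iterating, we get

$$\sum_{j\ge0}P_{\mu^+}^j(c_{\mu^+}+\sigma e)\le Z.$$

Since $c_{\mu^+}\ge0$ and $\sigma>0$, the policy $\mu^+$ is proper. Summing the components and using Eq. (3.2) yields

$$E(\mu^+)+n\sigma\tau_{\mu^+}\le2n\delta.$$

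Both inequalities in Eq. (3.1) follow, because $\sigma=\delta/\bar\tau$ and

$$\delta=2^{1-\ell}\,\bar\tau\,r(\mu)\le\frac{r(\mu)}{8n^2\bar\tau}.$$

**Q.E.D.**

The complete method has three stages. The first two produce a policy that terminates quickly, and the third optimizes the cost.

**Exact Algorithm:**

(1) Start with $Y=\{1,\ldots,n\}$. Among the pairs with $x\in Y$ and $u\in U(x)$, choose one that maximizes the probability of leaving $Y$ in one transition. Set $\mu^0(x)=u$, remove $x$ from $Y$, and repeat until $Y$ is empty.

(2) In the problem with all one-stage costs replaced by 1, apply one round to $\mu^0$ with parameter $\tau_{\mu^0}$, and call the result $\mu^1$. If $\mu^0$ has zero residual in that problem, set $\mu^1=\mu^0$.

(3) For $\bar\tau=2n,(2n)^2,(2n)^4,\ldots$, make the following attempt on the original problem. Apply rounds with parameter $\bar\tau$ in succession, starting from $\mu^1$, and stop as soon as the current deterministic policy has zero residual. Abandon the attempt if this policy has mean termination time above $2\bar\tau$, if a round exceeds $K(\bar\tau)$ iterations, or if $m-n$ rounds have been completed without stopping.

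**Proposition 3.1:** Assume that the weak conditions hold and that the control sets are finite. Then the exact algorithm returns a deterministic proper policy $\mu$ with $J_\mu=\hat J$, after a total of

$$O\big(mn^3\log(2n\hat\tau)\big)$$

iterations. The implied constant is absolute.

**Proof:** Let $\hat\mu$ be a proper policy with $J_{\hat\mu}=\hat J$ and $\tau_{\hat\mu}=\hat\tau$. Its expected termination time from any state is at most $n\hat\tau$. Hence every nonempty $Y\subset\{1,\ldots,n\}$ contains a state from which $\hat\mu$ leaves $Y$ with probability at least $1/(n\hat\tau)$.

It follows that under $\mu^0$, each state leads to $t$, or to a state removed earlier, with probability at least $1/(n\hat\tau)$. So $\mu^0$ terminates within $n$ transitions with probability at least $(n\hat\tau)^{-n}$. It is therefore proper, and

$$\tau_{\mu^0}\le n(n\hat\tau)^n.$$

Consider stage (2). The unit cost problem satisfies the weak conditions. Its optimal proper policies have mean termination time $\tau_{\min}=\min_\mu\tau_\mu$, and the error of a policy $\mu$ in this problem is $n(\tau_\mu-\tau_{\min})$. By Eq. (1.3), the residual of $\mu^0$ is at most $n\tau_{\mu^0}$. Lemma 3.1 applies because $\tau_{\mu^0}\ge\tau_{\min}$, and shows that the error of $\mu^1$ is at most $1/4$. Thus

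$$\tau_{\mu^1}\le\tau_{\min}+\tfrac14\le2\hat\tau.$$

This stage takes $O\big(n^4\log(2n\hat\tau)\big)$ iterations.

Now consider an attempt in stage (3) with $\bar\tau\ge\hat\tau$. By Lemma 3.1, each of its rounds takes at most $K(\bar\tau)$ iterations, and the input and output of each round have mean termination time at most $2\bar\tau$. Let

$$\bar c(\mu)=\max_x\,c\big(x,\mu(x)\big).$$

Equation (1.1) and $v_\mu\ge e$ give $\bar c(\mu)\le E(\mu)\le n\tau_\mu\bar c(\mu)$. For a round leading from $\mu$ to $\mu^+$, we have $\bar c(\mu)>0$, and Eqs. (3.1) and (1.3) give

$$\bar c(\mu^+)\le E(\mu^+)\le\frac{E(\mu)}{4n\bar\tau}\le\frac12\,\bar c(\mu).$$

The $n$ pairs used by $\hat\mu$ have zero reduced cost, so $\bar c$ takes at most $m-n$ positive values. The attempt therefore stops after at most $m-n$ rounds.

Whichever attempt stops, its output is a proper policy with zero residual, so its cost is $\hat J$. The last parameter used is at most $\max\{2n,\hat\tau^2\}$. Each attempt takes $O(mn^3\log\bar\tau)$ iterations, and $\log\bar\tau$ doubles between attempts. Since $n\le m$, the stated bound follows. **Q.E.D.**

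An iteration requires $O(n^3+mn)$ arithmetic operations. If $B$ consists of a single state, $G_\nu$ can be maintained by rank-one updates, and this drops to $O(mn)$.

For discounted problems, Prop. 3.1 gives an optimal policy in

$$O\left(mn^3\log\frac{2n}{1-\alpha}\right)$$

iterations. For general problems, let $p_{\min}$ be the smallest positive transition probability, including transitions to $t$. A proper deterministic policy terminates within $n$ transitions with probability at least $p_{\min}^n$, so

$$\tau_\mu\le n\,p_{\min}^{-n}\qquad\text{for all proper }\mu. \tag{3.3}$$

The number of iterations is therefore $O\big(mn^4\log(2/p_{\min})\big)$, whatever the costs are, provided the weak conditions hold.

### 3.2. Polynomial Running Time

It remains to control the lengths of the numbers that occur. We do this by using the freedom in Eq. (2.4).

**Proposition 3.2:** Assume that the weak conditions hold, that the control sets are finite, and that all costs and transition probabilities are rational. Then the exact algorithm can be implemented in time polynomial in the binary length $L$ of the input.

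**Proof:** By Prop. 3.1 and Eq. (3.3), the number of iterations is polynomial in $L$.

In each improvement step, take $B=\{x\}$ to be a single state and write $q=q_x$. Choose $\lambda$ to be an integer power of 2 such that

$$\frac1{16n}\le\lambda\,v(x)\|q\|_1\le\frac1{8n},\qquad\text{and set}\qquad\theta_x=\frac{\lambda\,v(x)}{1+\lambda\,v(x)q(x)}.$$

By Lemma 2.1, the last denominator lies in $[1,9/8]$, so Eq. (2.4) holds. Equation (2.5) gives $\theta_x=\lambda w(x)$. Thus $\nu^+$ applies $u_x$ with probability $\lambda/(1+\lambda)$, and otherwise follows $\nu(x)$.

We claim that $|\log_2\lambda|$ is polynomially bounded. Let $\bar v=\max_zv(z)$. Since $0\le G(y,z)\le v(z)$, Eq. (2.3) gives $\|q\|_1\le n$. On the other hand, $q\ne0$ implies $p_{xx}(u_x)<1$, so component $x$ of Eq. (2.7) gives

$$p_{\min}\le1-p_{xx}(u_x)\le\bar v\,\|q\|_1.$$

It follows that

$$\frac1{16n^2\bar v}\le\lambda\le\frac{\bar v}{p_{\min}},\qquad\theta_x\le\frac{\bar v}{8p_{\min}}.$$

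Since $w\le\frac98v$, Eq. (2.10) shows that an improvement step multiplies $\bar v$ by at most $2/p_{\min}$. At the start of a round, $\bar v\le n^2p_{\min}^{-n}$ by Eq. (3.3). Hence $\log\bar v$ stays polynomially bounded, which proves the claim.

An improvement step multiplies a common denominator of the probabilities in $\nu(x)$ by an integer with $O(1+|\log_2\lambda|)$ bits. All generated policies therefore have polynomial length. So do the parameters $\bar\tau$, and the values $\delta=2^{-j}\bar\tau r(\mu)$, where $\mu$ is the deterministic input of the current round and $j\le\ell$. Every other quantity in an iteration is obtained from these and from the data by one matrix inversion and the explicit formulas above. Each iteration thus takes polynomial time. **Q.E.D.**

## 4. CONCLUDING REMARKS

We have shown that PI can be made polynomial by a state-dependent cost perturbation and gradual policy improvement. The result has several limitations. The intermediate policies are randomized, and their costs need not decrease monotonically, so we do not obtain a polynomial pivoting rule for the simplex method. The bound of Prop. 3.1 contains $\log\hat\tau$, so it is not strongly polynomial in general. As in [BeY16], the algorithm computes $\hat J$, which may differ from $J^*$ when improper policies are advantageous.

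We have not tried to optimize the exponent of $n$. The analysis guarantees the same progress whether one state or many states are improved, and simultaneous improvements may allow a better bound. Versions with approximate or simulation-based evaluation also deserve study. Finally, Lemma 2.1 uses the fact that transition probabilities sum to at most one, so an extension to affine monotonic and risk-sensitive models would need a substitute for it.
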